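# Sharp Lower Bounds for the Hölder Continuity of Solutions to Generalized Vector Equilibrium Problems with Moving Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the sensitivity of a generalized vector equilibrium problem to its convex constraint set. The problem is posed on a ball of radius $R$ in a Hilbert space of dimension at least two. We assume only that it is solvable on every segment and that local solutions on a segment are global. Unless the solutions are dense in every segment, the solution mapping has no Hölder exponent above $1/2$. Among such problems with solution sets of diameter at most $D<2R$, the infimum of the small-scale $1/2$-Hölder constants is exactly $\sqrt{2R-D}$ in dimension at least three and $\sqrt{\min\{R,2R-D\}}$ in the plane. The examples proving sharpness satisfy the Hölder, monotonicity and convexlikeness hypotheses of Peng (2012). We also prove a discontinuity theorem for state-dependent constraints, and a lower bound of optimal order for problems with small solution sets whose local solutions need not be global.

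## 1. Introduction

Vector optimization problems and vector variational inequalities are special cases of the vector equilibrium problem, so a stability estimate for the latter has many uses. A basic question is how far the solutions move when the constraint set moves by $\delta$ in the Hausdorff distance.

Many upper bounds are known. Yên [1] treated strongly monotone variational inequalities. Anh and Khanh [2] studied quasiequilibrium problems with unique solutions under a weak monotonicity condition of order $\beta$. Li, Li and Teo [3] allowed solution sets that are not singletons, and S. J. Li and X. B. Li [4] estimated such sets by linear scalarization. Hu [5] and Peng [6] carried that method over to vector quasiequilibrium problems. In [6] the objective is set-valued, and it is only convexlike and $\gamma$-Hölder in its second argument. The resulting bound has order $\delta^{\gamma/\beta}$. The hypotheses on the objective permit $\gamma=\beta$ in every dimension, and both examples in [6], which are one-dimensional, have $\gamma=\beta=1$. One may therefore hope that a suitable objective gives Lipschitz stability under all convex constraints.

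The lower bounds that we know concern particular problems. The metric projection is $1/2$-Hölder as a function of the set, and no better; see Daniel [7], Moreau [8], and Attouch and Wets [9]. This does not settle the question for other objectives. Indeed, the Steiner point is a Lipschitz selection from the compact convex subsets of $\mathbb R^n$ [10], and approximate minimizers of convex functions are Lipschitz stable [11].

Our aim is a lower bound that holds for all objectives at once. We work in a Hilbert ball of radius $R$ and dimension at least two, with problems that are solvable on every segment. Suppose that local solutions on segments are global. This is the case for convex problems, for continuous single-valued solution mappings, and when the hypotheses of [6] hold for all segments. Theorems 3.3 and 3.6 show that the exponent $1/2$ can then be exceeded only by trivial problems, and they determine the best constant. For single-valued mappings, the projection of the centre is optimal in dimension at least three. In the plane, variational inequalities with a rotating operator improve its constant by a factor approaching $\sqrt2$. Theorem 3.8 gives a consequence for quasiequilibrium problems. Theorem 3.9 determines, up to constants, what can be gained with small solution sets if local solutions need not be global.

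The starting point is that a solution remains a solution on every smaller constraint set containing it. This is Nash's independence of irrelevant alternatives [12], whose interplay with continuity was studied by Peters and Wakker [13]. We propagate this information along curves of bounded curvature, of the kind studied by Dubins [14]. To our knowledge, neither the bounds for arbitrary set-valued objectives nor the optimal constants have appeared before.

Section 2 contains the definitions and auxiliary facts. Section 3 contains the lower bounds and the matching examples.

## 2. Preliminaries

Let $X$ be a real Hilbert space with $\dim X\ge2$. We write $B(x,t)$ for closed balls, $H$ for the Hausdorff distance and $P_K$ for the metric projection onto $K$. Put $\Omega=B(0,R)$, where $R>0$. A *segment* is a set $[p,q]$ with $p,q\in\Omega$, where $p=q$ is allowed.

Let $Y$ be a normed space and $C\subset Y$ a proper closed convex pointed cone with nonempty interior. Let $F:\Omega\times\Omega\rightrightarrows Y$ have nonempty values. The solution set of the generalized vector equilibrium problem on $K\subset\Omega$ is
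$$S(K)=\{x\in K: F(x,y)\subset Y\setminus(-\operatorname{int}C)\ \text{ for all } y\in K\}.$$
We denote its closure by $\Sigma(K)$. For scalar problems, $Y=\mathbb R$ and $C=\mathbb R_+$. Clearly
$$K'\subset K\quad\Longrightarrow\quad S(K)\cap K'\subset S(K'). \tag{2.1}$$

**Definition 2.1.** The problem is *solvable* if $S(I)\neq\emptyset$ for every segment $I$. In that case, with $I,J$ ranging over segments, put
$$\omega(\delta)=\sup_{H(I,J)\le\delta}H(S(I),S(J)),\qquad \kappa(F)=\liminf_{\delta\downarrow0}\frac{\omega(\delta)^2}{\delta},\qquad D(F)=\sup_I\operatorname{diam}S(I).$$
A solvable problem is *continuous* if $\omega(\delta)\to0$ as $\delta\downarrow0$. It is *trivial* if $\Sigma(I)=I$ for every segment $I$.

If $\kappa(F)>0$, then $S$ has no Hölder exponent above $1/2$. Moreover, every $1/2$-Hölder constant is at least $\sqrt{\kappa(F)}$, however small the perturbations are required to be. If a solvable problem is not continuous, then $\kappa(F)=\infty$.

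**Definition 2.2.** The problem has the *local-global property* if, for all segments $J\subset I$, every point of $S(J)$ that is interior to $J$ relative to $I$ belongs to $S(I)$.

Fix $e\in\operatorname{int}C$. Put $B_e^*=\{\xi\in C^*:\xi(e)=1\}$, where $C^*$ is the dual cone, and $[-e,e]=(e-C)\cap(-e+C)$. For $\xi\in B_e^*$ let
$$\varphi_\xi(x,y)=\inf\xi(F(x,y)),\qquad S_\xi(K)=\{x\in K:\varphi_\xi(x,y)\ge0\text{ for all }y\in K\}.$$
When all segments are admitted as constraint sets, the hypotheses of [6] take the following form, with constants $m,\gamma,h,\beta>0$.

- **(P1)** $F(x,y)\subset F(x,y')+m\|y-y'\|^\gamma[-e,e]$ for all $x,y,y'\in\Omega$.
- **(P2)** $h\|x-y\|^\beta\le d(\varphi_\xi(x,y),\mathbb R_+)+d(\varphi_\xi(y,x),\mathbb R_+)$ for all $x,y\in\Omega$ and $\xi\in B_e^*$.
- **(P3)** $S_\xi(I)\ne\emptyset$ for every segment $I$ and every $\xi\in B_e^*$.
- **(P4)** $F(x,I)+C$ is convex for every segment $I$ and every $x\in I$.

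Let $x\in S_\xi(I)$ and $y\in S_\xi(J)$. By (P1), both $\varphi_\xi(x,y)$ and $\varphi_\xi(y,x)$ are at least $-mH(I,J)^\gamma$. Then (P2) gives the estimate of [6],
$$h\|x-y\|^\beta\le2mH(I,J)^\gamma. \tag{2.2}$$

**Lemma 2.3.** *The local-global property holds in each of the following cases.*

(a) *For each $x$ we have $0\in F(x,x)$, and $F(x,\cdot)$ is $C$-convex, that is, $tF(x,y)+(1-t)F(x,y')\subset F(x,ty+(1-t)y')+C$ for $y,y'\in\Omega$ and $0\le t\le1$.*

(b) *The problem is solvable and continuous, and $D(F)=0$.*

(c) *Conditions (P1)–(P4) hold. In this case the problem is also solvable and continuous.*

*Proof.* Let $x\in S(J)$ be interior to $J$ relative to $I$.

(a) Suppose $y\in I$ and $z\in F(x,y)\cap(-\operatorname{int}C)$. For small $t>0$ the point $y_t=x+t(y-x)$ lies in $J$, and $tz\in F(x,y_t)+C$. Hence $F(x,y_t)$ meets $-\operatorname{int}C$, a contradiction.

(b) Put $I_t=I\cap B(x,t)$ and $U=\{t>0:S(I_t)=\{x\}\}$. By (2.1), $U$ is a nonempty initial interval of $(0,\infty)$. It is relatively closed by continuity. If $t\in U$ and $t'>t$ is close to $t$, the solution on $I_{t'}$ is close to $x$. It therefore lies in $I_t$, and it equals $x$ by (2.1). Thus $U=(0,\infty)$ and $x\in S(I)$.

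(c) Separating the convex set $F(z,I)+C$ from $-\operatorname{int}C$, for $z\in S(I)$, gives the usual formula $S(I)=\bigcup_{\xi\in B_e^*}S_\xi(I)$. By (P3) and (2.2), each $S_\xi$ is single-valued on segments, with a modulus of continuity independent of $\xi$. Hence the problem is solvable and continuous. Each $\varphi_\xi$ is finite, by (P1) and by (P3) for singletons, and (b) applies to it. The local-global property passes to the union. $\square$

We shall use three standard facts about variational inequalities. First, if $T:\Omega\to X$ is continuous and monotone, the scalar problem $F(x,y)=\langle T(x),y-x\rangle$ has a solution on every nonempty closed convex $K\subset\Omega$ [15, Chapter III]. The solution is unique if $T$ is strongly monotone.

Second, let $x,y$ be solutions on such sets $K,K'$ with $H(K,K')\le\delta$. Testing with $P_Ky$ and $P_{K'}x$ gives
$$\langle T(x),x-y\rangle\le\|T(x)\|\delta,\qquad \langle T(y),y-x\rangle\le\|T(y)\|\delta. \tag{2.3}$$
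For $T(x)=x-z$, adding these yields the classical estimate (cf. [8])
$$\|P_Kz-P_{K'}z\|^2\le\big(d(z,K)+d(z,K')\big)\delta. \tag{2.4}$$

Third, if $k:[0,R]\to(0,\infty)$ is continuous and nondecreasing, then $x\mapsto k(\|x\|)x$ is strongly monotone with modulus $k(0)$. Indeed, $(k(\|x\|)-k(0))x$ is the gradient of a convex radial function.

**Definition 2.4.** A *state* is a pair $(x,v)$ with $\|x\|<R$ and $\|v\|=1$. An *$r$-curve* is a unit-speed $C^1$ curve $\sigma:[0,L]\to\operatorname{int}\Omega$ whose derivative is $(1/r)$-Lipschitz. Its state at time $s$ is $(\sigma(s),\sigma'(s))$.

If $(x,v)$ and $(y,w)$ are the states of an $r$-curve at times $s$ and $s+t$, integration gives
$$\|x+tv-y\|\le\frac{t^2}{2r},\qquad\|y-tw-x\|\le\frac{t^2}{2r}. \tag{2.5}$$

*Remark 2.5.* If $\|x\|+3r<R$, an $r$-curve of length $7\pi r/3$ in $B(x,3r)$ leads from $(x,v)$ to $(x,-v)$. To see this, take plane coordinates with $x=(0,0)$ and $v=(1,0)$. Follow the circles of radius $r$ centred at $(0,-r)$, $(\sqrt3r,0)$ and $(0,r)$, turning right through $\pi/3$, left through $5\pi/3$ and right through $\pi/3$. We call this familiar path (cf. [14]) the *turning curve*.

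## 3. Main Results

We first describe the solutions along one line.

**Lemma 3.1.** *Let the problem be solvable and continuous.*

(a) *If $J\subset I$ are segments, then $\Sigma(I)\cap J\subset\Sigma(J)$.*

(b) *If $z\in\Sigma([p,q])$, then $u\in\Sigma([u,q])$ for every $u\in[z,q]$.*

(c) *If $x\in[p,q]$, then $x\in\Sigma([p,x])\cup\Sigma([x,q])$.*

*Proof.* (a) Let $x_k\in S(I)$ converge to $x\in J$, and put $J_k=\operatorname{conv}(J\cup\{x_k\})$. Then $x_k\in S(J_k)$ by (2.1), and $H(J_k,J)\to0$. Continuity gives $x\in\Sigma(J)$.

(b) The set $U=\{u\in[z,q]:u\in\Sigma([u,q])\}$ is closed by continuity. It contains $q$, and it contains $z$ by (a). Suppose that $U$ has a gap $(u_0,u_1)$, where $u_0,u_1\in U$ and $u_0$ is the end nearer to $z$. For $u$ in the gap and close to $u_0$,
$$d(u_0,S([u,q]))\le\omega(\|u-u_0\|)<\|u_1-u_0\|.$$
So $S([u,q])$ contains a point of the gap. By (2.1) that point belongs to $U$, a contradiction.

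(c) Choose $z\in S([p,q])$. The point $x$ lies in $[z,q]$ or in $[z,p]$, and (b) applies in either case. $\square$

Suppose now that the problem is solvable and continuous and has the local-global property. Define
$$A=\{\text{states }(x,v):\ x\in\Sigma([x,x+tv])\text{ for some }t>0\text{ with }x+tv\in\Omega\}.$$
Here "some $t$" can be replaced by "every $t$". For shorter segments this follows from Lemma 3.1(a). For longer ones, apply the local-global property to solutions converging to $x$. By Lemma 3.1(c), every state satisfies
$$(x,v)\in A\quad\text{or}\quad(x,-v)\in A. \tag{3.1}$$

**Lemma 3.2.** *Under these assumptions, suppose that an $r$-curve of length $L$ starts in $A$ and ends outside $A$. Then, for $t=L/N$ and every sufficiently large integer $N$, there are segments $I=[x,x']$ and $J=[y',y]$ such that*
$$\|x-y'\|,\ \|x'-y\|\le\frac{t^2}{2r},\qquad\|x-y\|\ge t-\frac{t^2}{2r},\qquad x\in\Sigma(I),\qquad S(J)=\{y\}. \tag{3.2}$$
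*Consequently $\kappa(F)\ge2r$.*

*Proof.* Take $N$ so large that the closed $t$-neighbourhood of the curve lies in $\Omega$. Among the states at times $0,t,\dots,Nt$, some state $(x,v)\in A$ is immediately followed by a state $(y,w)\notin A$. Put $x'=x+tv$ and $y'=y-tw$. The inequalities follow from (2.5), and $x\in\Sigma(I)$ because $(x,v)\in A$.

Suppose that $z\in S(J)$ and $z\ne y$. Then $z\in S([z,y])$ by (2.1), so $z\in S([z,y+tw])$ by the local-global property. Lemma 3.1(b) now gives $(y,w)\in A$, which is false. Since $S(J)\neq\emptyset$, we obtain $S(J)=\{y\}$.

With $\delta_N=L^2/(2rN^2)$, it follows that $\omega(\delta_N)\ge\sqrt{2r\delta_N}-\delta_N$. Since $\omega$ is nondecreasing and $\delta_{N+1}/\delta_N\to1$, we conclude that $\kappa(F)\ge2r$. $\square$

For $0\le D\le2R$, put
$$\kappa_*(D)=\begin{cases}2R-D,&\dim X\ge3,\\ \min\{R,\,2R-D\},&\dim X=2.\end{cases}$$

**Theorem 3.3.** *Let the problem be solvable and have the local-global property.*

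(a) *If the problem is not trivial, then $\kappa(F)>0$.*

(b) *In all cases, $\kappa(F)\ge\kappa_*(D(F))$.*

*Proof.* We may assume that the problem is continuous, since otherwise $\kappa(F)=\infty$.

*Step 1: proof of (a).* Choose $I=[p,q]$ with $\Sigma(I)\ne I$. There is a point $x\in I\setminus\Sigma(I)$ that is not an endpoint, and so $\|x\|<R$.

By the local-global property, all points of $S([p,x])\cup S([x,q])$ other than $x$ belong to $S(I)$. They therefore cannot accumulate at $x$. If $x$ belonged to both $\Sigma([p,x])$ and $\Sigma([x,q])$, it would belong to $S([p,x])\cap S([x,q])$. This intersection is contained in $S(I)$ by the definition of $S$, a contradiction.

Hence $(x,v)\notin A$ for one of the two directions $v$ of $I$. By (3.1), $(x,-v)\in A$. For small $r>0$ the turning curve leads from $(x,-v)$ to $(x,v)$, and Lemma 3.2 gives $\kappa(F)\ge2r$.

*Step 2: circles of one orientation.* Suppose that (b) fails, and choose $r$ with
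$$\kappa(F)<2r<\kappa_*(D(F)).$$
By Lemma 3.2, an $r$-curve that starts in $A$ stays in $A$.

Fix orthonormal vectors $e_1,e_2$, spanning a plane $\Pi$. All circles below are oriented, lie in $\Pi\cap\operatorname{int}\Omega$, and have radius at least $r$. Call a circle *good* if one of its states is in $A$. All its states are then in $A$.

By (3.1), some circle of radius $r$ is good. After replacing $e_2$ by $-e_2$ if necessary, it is counterclockwise. Take any other counterclockwise circle of radius $r$. The boundary of the convex hull of the two is a closed $r$-curve sharing a state with each. Thus every counterclockwise circle of radius $r$ is good. In the same way, if one clockwise circle of radius $r$ is good, all of them are.

*Step 3: reversing the orientation.* If $\dim X=2$, then $2r<R$. The counterclockwise circle of radius $r$ about $re_2$ and the clockwise one about $-re_2$ lie in $\operatorname{int}\Omega$ and share the state $(0,e_1)$. So the latter is good.

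If $\dim X\ge3$, choose $\rho\in(r,R)$ and a unit vector $e_3\perp\Pi$. Let $\chi:[0,1]\to[0,\pi]$ be smooth, equal to $0$ near $0$ and equal to $\pi$ near $1$. For $0\le s\le N$, put
$$\sigma_N(s)=\rho\cos s\;e_1+\rho\sin s\,\big(\cos\chi(s/N)\,e_2+\sin\chi(s/N)\,e_3\big).$$
Then $\|\sigma_N\|=\rho$, and both $\|\sigma_N'\|$ and $\|\sigma_N''\|$ equal $\rho+O(1/N)$, uniformly in $s$. For large $N$ the curvature is at most $\|\sigma_N''\|/\|\sigma_N'\|^2<1/r$. Parametrized by arc length, $\sigma_N$ is then an $r$-curve.

This curve begins on the counterclockwise circle of radius $\rho$ about $0$ and ends on the clockwise one. Each of these shares a state with an internally tangent circle of radius $r$ and the same orientation. So again some clockwise circle of radius $r$ is good.

*Step 4: a large solution set.* In both cases, all circles of radius $r$ are good. Since $2r<2R-D(F)$, we can choose $a$ with $D(F)/2<a<R-r$. The circles of radius $r$ about $\pm ae_1$ lie in $\operatorname{int}\Omega$ and pass through $x_\pm=\pm ae_1+re_2$. Hence $(x_-,e_1)\in A$ and $(x_+,-e_1)\in A$. This means that both $x_-$ and $x_+$ belong to $\Sigma([x_-,x_+])$. Therefore $D(F)\ge2a$, a contradiction. $\square$

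**Corollary 3.4.** *If the problem has exactly one solution on every segment, then $\kappa(F)\ge\kappa_*(0)$, with no further assumption on $F$. If (P1)–(P3) hold, then $\beta\ge2\gamma$. If (P1)–(P4) hold, both parts of Theorem 3.3 apply.*

*Proof.* In the first statement, either $\kappa(F)=\infty$, or Lemma 2.3(b) allows us to use Theorem 3.3(b). Applying this statement to $\varphi_\xi$ and comparing with (2.2) gives $\gamma/\beta\le1/2$. The last statement follows from Lemma 2.3(c). $\square$

*Remark 3.5.* Solvability on all segments is essential. The scalar function $F(x,y)=\|y\|-\|x\|-\|x-y\|$ satisfies (P1), (P2) and (P4) with $e=1$, $m=h=2$ and $\beta=\gamma=1$. It has the solution $0$ on every set containing $0$. Our results thus do not exclude better exponents for special families of constraint sets.

The obstruction is nevertheless local in the parameter. The segments in (3.2) shrink towards a compact curve, so a subsequence converges to a singleton $\{p_0\}$. Under the assumptions of Theorem 3.3(a), and for a continuous problem, $(p,q)\mapsto S([p,q])$ therefore has no Hölder exponent above $1/2$ on any neighbourhood of $(p_0,p_0)$.

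We next show that $\kappa_*$ is optimal, even within the class (P1)–(P4) and even when all closed convex constraint sets are admitted.

**Theorem 3.6.** *Let $0\le D<2R$ and $\varepsilon>0$. There are $Y$, $C$ and a single-valued $F$, affine in its second argument and satisfying (P1)–(P4) with $\gamma=1$ and $\beta=2$, and there is $\delta_0>0$, with the following property. For all nonempty closed convex sets $K,K'\subset\Omega$ with $H(K,K')\le\delta_0$,*
$$S(K)\neq\emptyset,\qquad\operatorname{diam}S(K)\le D,\qquad H(S(K),S(K'))^2\le(\kappa_*(D)+\varepsilon)\,H(K,K').$$

*Proof.* We approach the constant $2R-D$ in every dimension. We then approach the constant $R$ in the plane, with unique solutions. For $D=0$, the constant $2R$ is given by $F(x,y)=\langle x,y-x\rangle$ and (2.4). In Steps 1–3 we assume $D>0$.

*Step 1: a problem ordered by the Lorentz cone.* Put $a=D/2$ and $r=R-a+\eta$, where $\eta>0$. For $0\le s\le R$ define
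$$g(s)=\max\Big\{0,\frac{s^2-a^2-r^2}{2r}\Big\},\qquad\tau(s)=\sqrt{a^2-g(s)^2}.$$
Since $R<a+r$, we have $g<a$. So $\tau$ is positive, continuous and nonincreasing. Hence $T(x)=x/\tau(\|x\|)$ is bounded, continuous and strongly monotone with modulus $1/a$. Let
$$Y=\mathbb R\times X,\qquad C=\{(s,u):s\ge\|u\|\},\qquad e=(1,0),\qquad F(x,y)=\big(\langle T(x),y-x\rangle,\ y-x\big).$$
The elements of $B_e^*$ are $\xi=(1,-b)$ with $\|b\|\le1$, and $\varphi_\xi(x,y)=\langle T(x)-b,y-x\rangle$. Also $[-e,e]=\{(s,u):|s|+\|u\|\le1\}$. Thus (P1)–(P4) hold with $m=1+\sup\|T\|$ and $h=1/a$. As in Lemma 2.3(c), separation gives $S(K)=\bigcup_\xi S_\xi(K)\ne\emptyset$ for nonempty closed convex $K\subset\Omega$.

*Step 2: the solution sets.* We claim that
$$S(K)=\{P_Kz:\ \|z\|\le a,\ d(z,K)\le r\}. \tag{3.3}$$
Let $x\in K$ and $s=\|x\|$, and consider the cone
$$N=\{n\in X:\langle n,y-x\rangle\ge0\text{ for all }y\in K\}.$$
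The point $x$ belongs to the left side of (3.3) exactly when $N$ meets $B(x,\tau(s))$. It belongs to the right side exactly when $N$ meets $B(x,a)\cap B(0,r)$.

If $s\le a$, then $\tau(s)=a$ and both sets contain $0$. If $s>a$, neither does, and it suffices to show that they meet the same rays. Let $n$ be a unit vector. Its ray meets the first set exactly when $\langle n,x\rangle\ge\sqrt{s^2-\tau(s)^2}$. It meets the second exactly when
$$\langle n,x\rangle\ge\min_{0<t\le r}\frac{s^2-a^2+t^2}{2t}=\begin{cases}\sqrt{s^2-a^2},&s^2\le a^2+r^2,\\ r+g(s),&s^2>a^2+r^2.\end{cases}$$
In the first case $\tau(s)=a$. In the second, $s^2-a^2=r^2+2rg(s)$, so $s^2-\tau(s)^2=(r+g(s))^2$. The two thresholds agree, which proves (3.3). Since $P_K$ is nonexpansive, $\operatorname{diam}S(K)\le2a=D$.

*Step 3: the modulus.* Let $H(K,K')\le\delta$, and let $z$ be as in (3.3). Choose $y_0\in K'$ and put $z_0=(a/R)y_0$. Then $\|z_0\|\le a$ and $d(z_0,K')\le r-\eta$, while $d(z,K')\le r+\delta$. By convexity, the point
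$$z'=\frac{\eta z+\delta z_0}{\eta+\delta}$$
satisfies $\|z'\|\le a$ and $d(z',K')\le r$. Hence $P_{K'}z'\in S(K')$. Moreover $\|z-z'\|\le2a\delta/\eta$. By (2.4), the nonexpansiveness of $P_{K'}$, and symmetry,
$$H(S(K),S(K'))\le\sqrt{(2r+\delta)\delta}+\frac{2a\delta}{\eta}.$$
Since $2r=2R-D+2\eta$, the choice $\eta<\varepsilon/2$ gives the constant $2R-D+\varepsilon$ for small $\delta$.

*Step 4: a rotating operator in the plane.* Let $X=\mathbb R^2$, and let $x^\perp$ be the rotation of $x$ through $\pi/2$. For $0<\eta<1/2$ put
$$\psi(s)=\eta+(1-2\eta)\frac sR,\qquad k=\frac{\psi}{\sqrt{1-\psi^2}},\qquad T(x)=k(\|x\|)x+x^\perp.$$
The operator $T$ is continuous on $\Omega$, smooth away from $0$, and strongly monotone with modulus $k(0)$. So $F(x,y)=\langle T(x),y-x\rangle$ satisfies (P1)–(P4) and has a unique solution on each nonempty closed convex subset of $\Omega$.

Let $x_j,y_j$ be the solutions on $K_j,K_j'$, where $0<\delta_j=H(K_j,K_j')\to0$. Put $\rho_j=\|x_j-y_j\|$. By (2.3),
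$$k(0)\rho_j^2\le\langle T(x_j)-T(y_j),x_j-y_j\rangle\le(\|T(x_j)\|+\|T(y_j)\|)\,\delta_j. \tag{3.4}$$
Thus $\rho_j^2/\delta_j$ is bounded. We show that each positive limit point $c$ of this sequence is at most $R/(1-2\eta)$.

Along a subsequence, $\rho_j^2/\delta_j\to c$, both $x_j$ and $y_j$ converge to a point $z$, and $(x_j-y_j)/\rho_j$ converges to a unit vector $v$. Since $c>0$, (3.4) gives $T(z)\ne0$, so $s=\|z\|>0$. Divide (2.3) by $\rho_j$ and (3.4) by $\rho_j^2$. As $\delta_j/\rho_j\to0$, we obtain
$$\langle T(z),v\rangle=0,\qquad\langle T'(z)v,v\rangle\le\frac{2\|T(z)\|}{c}.$$
Put $u=z/s$, and evaluate $k$ and $k'$ at $s$. Then $T(z)=s(ku+u^\perp)$, so $v=\pm(u-ku^\perp)/\sqrt{1+k^2}$. Also $\langle T'(z)v,v\rangle=k+sk'\langle u,v\rangle^2$. Using $\psi=k/\sqrt{1+k^2}$, we find
$$\frac2c\ge\frac{k}{s\sqrt{1+k^2}}+\frac{k'}{(1+k^2)^{3/2}}=\frac{\psi(s)}s+\psi'(s)\ge\frac{2(1-2\eta)}R.$$
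This is the asserted bound on $c$. Choosing $\eta$ with $R/(1-2\eta)<R+\varepsilon$ completes the proof. $\square$

*Remark 3.7.* The scalarization method of [6] compares $S_\xi(K)$ with $S_\xi(K')$ for the same $\xi$. By Corollary 3.4, such a comparison over all segments cannot give a constant below $\kappa_*(0)\ge R$. The problems of Step 1 have $\kappa(F)$ arbitrarily close to $0$ when $D$ is close to $2R$ and $\eta$ is small. So the method reaches the optimal exponent, but it can overestimate the constant by an arbitrarily large factor.

We turn to quasiequilibrium problems. For a constraint mapping $K(z,\lambda)$, the solution set is
$$Q(\lambda)=\{z:\ z\in S(K(z,\lambda))\}.$$
In [6], $K$ is $\alpha_1$-Hölder in $z$ with a small constant, and $\alpha_1\gamma=\beta$ is required. Under (P1)–(P3), Corollary 3.4 then forces $\alpha_1\ge2$. The next theorem shows that a small Lipschitz constant cannot replace this requirement for any nontrivial objective satisfying (P1)–(P4).

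**Theorem 3.8.** *Let the problem be solvable, continuous and nontrivial, with the local-global property. For every $\ell>0$ there are a segment-valued mapping $K:X\times\mathbb R\rightrightarrows\Omega$ and a number $\lambda_0$ such that*
$$H(K(z,\lambda),K(z',\lambda'))\le\ell\,(\|z-z'\|+|\lambda-\lambda'|)$$
*for all arguments, $Q(\lambda)\ne\emptyset$ near $\lambda_0$, and $Q$ is not Hausdorff continuous at $\lambda_0$.*

*Proof.* Step 1 of Theorem 3.3 supplies a curve to which Lemma 3.2 applies. Take segments as in (3.2), with $t\le r$ and $2t/r\le\ell$. Put $w=\|x-y\|/2$, so that $w\ge t/4$. Define
$$I_u=[(1-u)x+uy',\,(1-u)x'+uy]\quad(0\le u\le1),\qquad\phi(z)=\frac{\langle z-x,y-x\rangle}{2w},$$
$$K(z,\lambda)=I_{u(z,\lambda)},\qquad u(z,\lambda)=\min\Big\{1,\max\Big\{0,\frac{\phi(z)+\lambda}{w}\Big\}\Big\}.$$
The function $\phi$ is $1$-Lipschitz, so $K$ has Lipschitz constant at most $t^2/(2rw)\le\ell$. Let
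$$\lambda_0=\sup\{wu-\phi(z):\ 0\le u\le1,\ z\in S(I_u)\}.$$
This number is finite. It is nonnegative because $x\in\Sigma(I_0)$ and $\phi(x)=0$. Since $\phi(y)=2w$ and $S(I_1)=\{y\}$, we have $y\in Q(\lambda)$ for all $\lambda\ge-w$.

Let $\lambda>\lambda_0$ and $z\in Q(\lambda)$. Then $w\,u(z,\lambda)<\phi(z)+\lambda$, which forces $u(z,\lambda)=1$. Hence $Q(\lambda)=\{y\}$ for every $\lambda>\lambda_0$.

Now take a maximizing sequence $(u_k,z_k)$ for $\lambda_0$, and put $\lambda_k=wu_k-\phi(z_k)$. Then $\lambda_k\to\lambda_0$ and $u(z_k,\lambda_k)=u_k$, so $z_k\in Q(\lambda_k)$. Furthermore,
$$\|y-z_k\|\ge\phi(y)-\phi(z_k)\ge w+\lambda_k.$$
Therefore $\liminf_kH(Q(\lambda_k),Q(\lambda_0+1/k))\ge w>0$. $\square$

If (P3) holds, then $S_\xi(I_1)=\{y\}$ for every $\xi$. The assumption in [6] that $\xi$-solutions exist near $\lambda_0$ is then also satisfied by this constraint mapping.

Finally, we drop the local-global property. Exponents above $1/2$ become possible, but their constants must blow up as the solution sets shrink.

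**Theorem 3.9.** *Let $1/2<\theta\le1$ and $0<D\le R/24$. If a solvable problem satisfies $D(F)\le D$ and $\omega(\delta)\le M\delta^\theta$ for all $\delta>0$, then*
$$M\ge(R/64)^\theta D^{1-2\theta}.$$
*Conversely, the scalar problem $F(x,y)=\|y\|^2-\|x\|^2+D^2/4$ has nonempty solution sets of diameter at most $D$ on all nonempty closed convex subsets of $\Omega$. On these sets its solution mapping is $\theta$-Hölder with constant $(16R)^\theta D^{1-2\theta}$.*

*Proof. Step 1: the lower bound.* Put $r=R/4$, $\delta=64D^2/R$ and $t_0=\sqrt{2r\delta}=4\sqrt2\,D$. Then $t_0\le r$. Let $L=7\pi r/3$, $N=\lceil L/t_0\rceil$ and $t=L/N$. Since $N\ge8$, we have $7t_0/8\le t\le t_0$.

By Lemma 3.1(c), there is a unit vector $v_0$ with $0\in\Sigma([0,tv_0])$. Let $(x_j,v_j)$ be the state at time $jt$ of the turning curve from $(0,v_0)$ to $(0,-v_0)$. The segments
$$I_j=[x_j,x_j+tv_j],\qquad J_j=[x_j-tv_j,x_j]$$
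lie in $\Omega$. Since $x_N=0$ and $J_N=I_0$, there is a least $j\ge1$ with $x_j\in\Sigma(J_j)$. Then $x_{j-1}\in\Sigma(I_{j-1})$. For $j=1$ this is the choice of $v_0$, and for $j>1$ it follows from minimality and Lemma 3.1(c).

By (2.5), $H(I_{j-1},J_j)\le\delta$ and $\|x_j-x_{j-1}\|\ge t/2$. Hence
$$\omega(\delta)+D\ge\frac t2\ge\frac{7\sqrt2}{4}D>2D.$$
So $M\delta^\theta\ge D$, which is the stated bound.

*Step 2: the example.* We use the standard convexity argument for approximate minimizers (cf. [11]). Put $a=D/2$. Then
$$S(K)=\{x\in K:\|x\|^2\le\|P_K0\|^2+a^2\}.$$
Every $x\in K$ satisfies $\|x-P_K0\|^2\le\|x\|^2-\|P_K0\|^2$, so $\operatorname{diam}S(K)\le D$.

Let $\delta=H(K,K')$, $u=4R\delta$ and $x\in S(K)$. Put $x'=P_{K'}x$ and $p'=P_{K'}0$. Since $\|\cdot\|^2$ is $2R$-Lipschitz on $\Omega$, we have $\|x'\|^2\le\|p'\|^2+a^2+u$. It follows that $\|x'-p'\|\le\sqrt{a^2+u}$. By convexity,
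$$x''=x'+\frac{u}{a^2+u}(p'-x')\in S(K').$$
We have $\sqrt{a^2+u}\ge a^{2\theta-1}u^{1-\theta}$. Also $\delta\le u^\theta a^{1-2\theta}$, because $\delta,a\le4R$. Therefore
$$\|x-x''\|\le\delta+\frac{u}{\sqrt{a^2+u}}\le2u^\theta a^{1-2\theta}=(16R)^\theta D^{1-2\theta}\delta^\theta.$$
Exchanging $K$ and $K'$ completes the proof. $\square$
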